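# Instance-Optimal Hierarchical Active Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kale, Ghazvininejad, Ramakrishna, He and Liu bound the target label imputation error of *Hierarchical Active Transfer Learning* (HATL) by the error of a good pruning, a divergence between the domains, and a VC term. We replace the last two terms by a *budgeted divergence*, which depends only on the unlabeled cluster tree and decreases with the number of target queries. A polynomial-time algorithm attains the new bound under adversarial label noise. A lower bound in terms of the same quantity holds for every tree, every pair of samples and every budget, even without target noise. The algorithm is therefore optimal on each instance, up to constant factors in the error, the budget, the pruning size and the source error. For prunings with $k$ clusters, the general competitive guarantee previously available loses a factor $O(k)$ in the budget.

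## 1 Introduction

Data are usually much cheaper to collect than to annotate. *Transfer learning* responds by borrowing labels from a related source domain. *Active learning* responds by choosing which target labels to buy. HATL [1] does both, using a cluster tree built over the two samples.

The main theorem of [1] concerns a pruning with $k$ clusters and error $\eta_0$. It asks for roughly $k/\eta_0$ queries times the depth of the pruning, and its error bound contains a divergence between the domains. These two parts do not interact. A good source does not lower the number of queries, and further queries do not lower the divergence. Later bounds remove the depth, but they describe the worst case. They do not say what a particular source sample on a particular tree is worth.

In this paper we answer that question up to constants. We define a quantity $\Delta_n$ that measures how much target error can stay hidden from both the source labels and $n$ target queries. If some small pruning fits the source and has target error at most $\nu$, our algorithm reaches error $O(\nu+\Delta_n)$ with $O(n)$ queries. Conversely, every algorithm with $n/2$ queries has error $\Omega(\Delta_n)$ on the same tree, for some noise-free target of comparable complexity.

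Section 2 covers earlier work. Section 3 presents the algorithm, and Section 4 proves the upper bound. Section 5 proves tightness, and Section 6 concludes.

## 2 Related Work

[2] introduced hierarchical sampling, on which HATL and its analysis are built. [4, 5] analyze related procedures under smoothness and low-noise conditions. We take from this work the rule of splitting a cluster when its labels are seen to disagree. These papers treat a single domain.

[6] gives the sharp leading term in the query complexity of agnostic active learning, and [7] gives the optimal passive sample complexity. Prunings with $k$ clusters have VC dimension $O(k)$. To reach error $O(\nu)$, the worst-case guarantees of these papers are $\widetilde O(k/\nu)$ and $O(k/\nu)$ labels. Their optimality is over worst-case distributions, so it does not extend to a given tree and source sample.

[8] is the closest result on optimality for a given instance. For a finite class $H$ and a known marginal, it comes within a factor $O(\log|H|)$ of the optimal number of queries, with constant slack in noise and accuracy. Improving that factor is NP-hard in general. For prunings the factor can be of order $k$, and $H$ can be exponentially large. We obtain a constant factor in polynomial time, with the slack specified in Corollary 5.1. Constant-factor optimality on every tree was obtained in [9] for a different model. There the points are the nodes of the tree, complexity is the number of edges joining different labels, and all queries are chosen in advance.

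[12] studies the minimax value of target labels, and [13, 14] query the regions that the source covers poorly. [15, 16] select queries by optimizing discrepancy or transport upper bounds. Our quantity combines two existing ideas. At budget zero it is a localized discrepancy in the spirit of [11]. Its dependence on the budget comes from a weighted form of the star sets of [10].

## 3 The Proposed Framework

We fix notation in **Section 3.1**, recall the HATL bound in **Section 3.2**, and give the new algorithm in **Section 3.3**.

**3.1 Notation:** The leaves of a binary tree $T$ are the $N$ points of $\mathcal X=\mathcal X_{\rm S}\cup\mathcal X_{\rm T}$. Let $T_v$ be the subtree at $v$ and $X(v)$ its set of points. Let $\mu_{\rm S}$ and $\mu_{\rm T}$ be uniform on the two samples, with $\mu_{\rm S}=0$ if there is no source. The measure of a node $v$ means that of $X(v)$.

The source labels $f_{\rm S}$ are known. The target labels $f_{\rm T}$ are arbitrary, fixed in advance, and revealed by queries. A labeling $h:\mathcal X\to\{\pm1\}$ has errors $\epsilon_{\rm S}(h)=\mu_{\rm S}(h\ne f_{\rm S})$ and $\epsilon_{\rm T}(h)=\mu_{\rm T}(h\ne f_{\rm T})$. A *pruning* is a set of nodes whose clusters partition $\mathcal X$. Let $\mathcal H(k,\eta)$ be the set of labelings that have source error at most $\eta$ and are constant on the clusters of some pruning of size at most $k$.

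A *skeleton* $K$ is a set of internal nodes closed under taking ancestors. Splitting these nodes gives a pruning of size $|K|+1$, the *frontier* of $K$. For $A\subseteq\mathcal X$, define the skeleton
$$\partial A=\{v: X(v)\text{ meets both }A\text{ and }\mathcal X\setminus A\}.$$
The smallest pruning that represents $h$ has $|\partial\{h=1\}|+1$ clusters. Both $\partial(A\cup A')$ and $\partial(A\triangle A')$ lie in $\partial A\cup\partial A'$.

**3.2 A Brief Review of HATL:** HATL prunes $T$ using the source labels and then runs hierarchical sampling. Let $P^*$ have $k$ clusters, depth $d^*$ and error at most $\eta_0$ on the pooled sample. Theorem 4.1 of [1] states that after
$$\widetilde O\Big(\frac{k}{\eta_0}\log\frac{2^{d^*}bk}{\eta_0\delta}\Big)$$
queries in batches of size $b$, the target error is, with probability $1-\delta$, at most
$$\widetilde O(\eta_0)+(1-\alpha)\Big(\tfrac12 d_{\mathcal H\Delta\mathcal H}+\varepsilon^*_{\rm ST}\Big)+2\sqrt{\frac{D\log(2N_{\rm T})-\log\delta}{2N_{\rm T}}}.\tag{1}$$
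Here $N_{\rm T}=|\mathcal X_{\rm T}|=\alpha N$, $d_{\mathcal H\Delta\mathcal H}$ is the divergence of [3], $\varepsilon^*_{\rm ST}$ is the best joint risk, and $D$ is a VC dimension.

**3.3 Priced Hierarchical Sampling:** The inputs are positive integers $k,n$ and numbers $\eta,\nu\in(0,1]$. We first find some $g\in\mathcal H(k,\eta)$ by the usual dynamic program over prunings. It remains to learn the correction
$$z(x)=\mathbb 1\{f_{\rm T}(x)\ne g(x)\},\qquad x\in\mathcal X_{\rm T}.$$
The algorithm works on $T$ truncated at depth $k$, whose leaves we call *terminal*.

The subroutine *Carve*$(K,\gamma)$ takes a skeleton $K$ and a scale $\gamma>0$, and makes no queries. It is a variant of cost-complexity pruning [17]. Put
$$\mu=(k/\gamma)\mu_{\rm T},\qquad \sigma=(k/\eta)\mu_{\rm S}.$$
Call $v$ *eligible* if $\sigma(v)\le2k$. For $v\notin K$, let $d(v)\ge1$ count the nodes outside $K$ on the path from the root to $v$, including $v$.

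Visit the nodes outside $K$ from the bottom up. Give $v$ the pair $(\phi_v,A_v)$ with the largest first coordinate among the available options, breaking ties by a fixed rule:

- **(O1)** $(0,\emptyset)$;
- **(O2)** $(\mu(v)-\sigma(v),\,X(v))$, if $v$ is eligible and no node below it has been cut;
- **(O3)** $(\phi_{u_1}+\phi_{u_2}-1,\;A_{u_1}\cup A_{u_2})$, if $v$ is not terminal and has children $u_1,u_2$.

If $\mu(A_v)\ge d(v)$, then $v$ is *cut*. We record a *piece*, consisting of $v$, the *arm* $A_v$ and a *probe set*, and then reset the pair at $v$ to $(0,\emptyset)$. If $v$ is terminal, the probe set consists of all its target points. Otherwise, start from the target points of $A_{u_1}\cup A_{u_2}$ and add target points of the arm, one at a time, while the $\mu$-mass is below $d(v)$.

Write the pieces as $(v_i,A_i,M_i)$, where $M_i$ is the probe set, and put $d_i=d(v_i)$ and $M=\bigcup_iM_i$. Number the pieces so that the $n$ arms of largest target mass come first. A piece is *flat* if $M_i$ lies in a single terminal node.

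A node is *free* if it is outside $K$ and its subtree contains no cut node. A *branch* is a maximal free node. Every target point outside $M$ lies in exactly one branch.

**Algorithm 1** Priced Hierarchical Sampling

1. Set $K\leftarrow\emptyset$. Draw $\tau$ uniformly from $\{1,\dots,n\}$.
2. For $t=1,\dots,\tau$:
   - (a) Run *Carve*$(K,\gamma)$ for $\gamma=\nu,2\nu,4\nu,\dots$ until $\sum_{i>n}\mu_{\rm T}(A_i)<\gamma$. Keep this scale and its pieces. If $t=\tau$, go to line 3.
   - (b) Draw $i$ uniformly from $\{1,\dots,n\}$. If piece $i$ exists and is not flat, query two independent uniform points of $M_i$. If their values of $z$ differ, add $v_i$ and its ancestors to $K$.
3. For each piece $i\le n$, query a uniform point of $M_i$ and let $b_i$ be its value of $z$. For $i>n$, let $b_i=0$. Set $\hat z=b_i$ on $M_i$.
4. For each branch $u$, set $\hat z=1$ on the target points of $X(u)\setminus M$ if all three conditions below hold, and $\hat z=0$ otherwise:
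   - $u$ is eligible;
   - $\mu(X(u)\setminus M)\ge2\sigma(u)$;
   - $u$ has a parent whose subtree contains some $v_i$ with $b_i=1$.
5. Output $\hat y=(-1)^{\hat z}g$ on $\mathcal X_{\rm T}$.

Line 2(a) stops at the latest when $\gamma>1$. A run uses at most $3n$ queries. With back-pointers, *Carve* takes linear time, so a run takes $O(N(k+n\log(2/\nu)))$ arithmetic operations.

**Discussion.** An arm has enough target mass to pay for the splits that isolate it and for the source labels that it contradicts. A probe set has mass about equal to the length of the path that a positive test adds. This balance serves two purposes. Impure probe sets make $K$ grow at a rate proportional to the error they would cause. Noise makes $K$ grow only at a rate proportional to its own mass.

## 4 Theoretical Analysis

Our main result is the following.

**THEOREM 4.1.** *Let $T$ be any cluster tree, and suppose that some $h^*\in\mathcal H(k,\eta)$ has $\epsilon_{\rm T}(h^*)\le\nu$. Let $n\ge1$ and $\delta\in(0,1)$. Run Algorithm 1 independently $\ell=\lceil8\ln(1/\delta)\rceil$ times, using at most $3n\ell$ target queries. One output $\hat y$ can be selected without further queries so that, with probability at least $1-\delta$,*
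$$\epsilon_{\rm T}(\hat y)\le2500\,\max\{\nu,\ \Delta_n(32k,4\eta)\},$$
*where $\Delta_n$ is the budgeted divergence of Definition 4.1.*

The first term is the target error of the comparison pruning. The second accounts jointly for the shape of the tree, the shift between the samples and the budget. There is no depth factor and no VC term.

**4.1 Proof of Theorem 4.1:** We first define the divergence. We then prove two deterministic lemmas about *Carve* and two probabilistic lemmas about the algorithm.

**Definition 4.1.** (Budgeted divergence) *A $(k,\eta,\gamma)$-star consists of a skeleton $K$ with $|K|\le k$ and pairwise disjoint sets $A_i\subseteq\mathcal X$, called arms, such that*
$$|\partial A_i\setminus K|\le kw_i,\qquad \mu_{\rm S}(A_i)\le\eta w_i,\qquad\text{where } w_i=\min\{1,\mu_{\rm T}(A_i)/\gamma\}.$$
*The star survives $n$ deletions if, after any $n$ or fewer arms are deleted, the remaining arms have total target mass at least $\gamma$. Equivalently, their weights $w_i$ sum to at least $1$. Define $\Delta_n(k,\eta)$ as the supremum of those $\gamma>0$ for which some such star survives $n$ deletions, with $\sup\emptyset=0$.*

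The definition involves no labels and allows real $k>0$. The value is nonincreasing in $n$ and nondecreasing in $k$ and $\eta$.

**Lemma 4.1.** *Every piece has $\mu(M_i)\ge d_i$, and every piece that is not flat has $\mu(M_i)\le4d_i$. The arms are disjoint. If $|K|\le32k$, they form a $(32k,4\eta,\gamma)$-star with skeleton $K$.*

*Proof.* After any reset, $\mu(A_u)<d(u)$ at every processed node $u$. So at a nonterminal node $v$,
$$\mu(A_{u_1}\cup A_{u_2})<2(d(v)+1)\le4d(v)\le4k.\tag{2}$$
If $v$ is cut, its arm contains this union and has mass at least $d(v)$, so the probe set reaches mass $d(v)$. All target points have equal mass. Hence, if any points are added, the probe set ends with mass below $2d(v)$ or is a single point. Single points and terminal pieces are flat. This proves the first claim.

Once $v$ is cut, no ancestor can use (O2), so the sets assigned to its ancestors avoid $X(v)$. The arms are therefore disjoint.

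Induction over the three options gives
$$0\le\phi_v\le\mu(A_v)-\sigma(A_v)-|\partial A_v\cap T_v|.\tag{3}$$
The other nodes of $\partial A_v$ are ancestors of $v$. Thus $\sigma(A_i)\le\mu(A_i)$ and $|\partial A_i\setminus K|\le\mu(A_i)+d_i\le2\mu(A_i)$.

An arm from (O2) has $|\partial A_i|\le k$ and $\sigma(A_i)\le2k$. An arm from (O3) has $\mu(A_i)\le4k$ by (2). Since $kw_i=\min\{k,\mu(A_i)\}$, in both cases $|\partial A_i\setminus K|\le8kw_i$ and $\sigma(A_i)\le4kw_i$. The latter says that $\mu_{\rm S}(A_i)\le4\eta w_i$. ∎

The next lemma shows that little target mass can be isolated cheaply outside the probe sets.

**Lemma 4.2.** *Let $F$ be a family of eligible free nodes with disjoint clusters. Let $V$ be a set of nodes containing $K$ and all strict ancestors of members of $F$. Then*
$$\sum_{u\in F}\big(\mu(X(u)\setminus M)-\sigma(u)\big)\le|V|+1.$$

*Proof.* For $v\notin K$ and $Y\subseteq\mathcal X$, let $\Gamma_v(Y)$ be the maximum of
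$$\sum_{u\in F'}\big(\mu(X(u)\setminus Y)-\sigma(u)\big)-\#\{\text{strict ancestors in }T_v\text{ of members of }F'\}$$
over families $F'\subseteq T_v$ of eligible free nodes with disjoint clusters. It is nonnegative and nonincreasing in $Y$. It equals the largest of the following three terms:

- $0$;
- $\mu(X(v)\setminus Y)-\sigma(v)$, if $v$ is free and eligible;
- $\Gamma_{u_1}(Y)+\Gamma_{u_2}(Y)-1$, if $v$ is not terminal.

Take $(\phi_v,A_v)$ after any reset. We show by upward induction that
$$\Gamma_v(M)\le\phi_v,\qquad \Gamma_v(M\cup A_v)=0.\tag{4}$$

Suppose $v$ is cut. Then it is not free, so the second term is absent. If it is not terminal, $M$ contains the target points of $A_{u_1}\cup A_{u_2}$, so the third term is $-1$ by induction. Thus $\Gamma_v(M)=0$, which gives (4).

Suppose $v$ is not cut. The first part of (4) follows by comparing the three terms with (O1)–(O3). The second part follows from the first if (O1) was chosen, and is immediate if (O2) was chosen.

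If (O3) was chosen, put $Y=M\cup A_v$. Both children have $\Gamma_{u_j}(Y)=0$, so the third term is $-1$. If $v$ is free and eligible, so are its children. By additivity, the second term is then at most $\Gamma_{u_1}(Y)+\Gamma_{u_2}(Y)=0$. This proves (4).

At a frontier node, $\Gamma_v(M)\le\phi_v\le\mu(A_v)<d(v)=1$. Summing over the $|K|+1$ frontier nodes bounds the sum in the lemma by $|K|+1+|V\setminus K|$. ∎

We now bring in the labels. Put
$$A^*=\{x\in\mathcal X:g(x)\ne h^*(x)\},\qquad E=\{x\in\mathcal X_{\rm T}:f_{\rm T}(x)\ne h^*(x)\}.$$
Then $z=\mathbb 1_{A^*}$ on $\mathcal X_{\rm T}\setminus E$. At every scale $\gamma\ge\nu$,
$$|\partial A^*|\le2k,\qquad\sigma(A^*)\le2k,\qquad\mu(E)\le k.\tag{5}$$
No terminal node is in $\partial A^*$, because a pruning with at most $k$ clusters has depth less than $k$.

Let $q_i$ be the fraction of $M_i$ on which $z=1$. Two independent draws from $M_i$ disagree with probability $\pi_i=2q_i(1-q_i)$. If $\mathbb 1_{A^*}$ is constant on $M_i$, then
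$$\pi_id_i\le\pi_i\mu(M_i)\le2\mu(E\cap M_i).\tag{6}$$
The scale and the pieces in line 2(a) are determined by $K$. Define
$$G(K)=\sum_{i\le n,\ i\text{ not flat}}\pi_id_i.$$

**Lemma 4.3.** *Given the skeleton $K$ at line 3,*
$$\mathbb E\,\mu(\hat z\ne z)\le24k+3|K|+4G(K).$$

*Proof.* **Points in $M$.** The pieces $i>n$ have total mass less than $k$, by line 2(a). A piece $i\le n$ contributes $\pi_i\mu(M_i)$ in expectation. Apply (6) to flat pieces and Lemma 4.1 to the others. The expected error on $M$ is at most
$$k+2\mu(E\cap M)+4G(K).\tag{7}$$

**Points outside $M$.** Call piece $i$ *bad* if $i>n$ or its sample in line 3 falls in $E$. Let $V$ be the union of $K$, $\partial A^*$ and the paths from the root to all bad $v_i$, endpoints included. This set is closed under taking ancestors. Since $d_i\le\mu(M_i)$,
$$\mathbb E|V|\le|K|+2k+\sum_{i>n}d_i+\sum_{i\le n}d_i\frac{\mu(E\cap M_i)}{\mu(M_i)}\le|K|+4k.\tag{8}$$
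We compare $\hat z$ with $\mathbb 1_{A^*}$ on three kinds of branches $u$.

*(i) The branch has a parent $p\notin V$.* Since $p$ is neither free nor in $K$, its subtree contains a cut node. No cut node there is bad, and $\mathbb 1_{A^*}$ is constant on $X(p)$. Hence all their bits $b_i$ equal that constant.

If the constant is $0$, line 4 is correct. If it is $1$, then $X(u)\subseteq A^*$, so $u$ is eligible. Line 4 is then correct unless $\mu(X(u)\setminus M)<2\sigma(u)$. These branches contribute at most $2\sigma(A^*)$.

Every remaining branch has all its strict ancestors in $V$.

*(ii) Remaining branches labeled $1$.* These are eligible and satisfy
$$\mu(X(u)\setminus M)\le2\big(\mu(X(u)\setminus M)-\sigma(u)\big).$$
By Lemma 4.2 they contribute at most $2(|V|+1)$.

*(iii) Remaining branches labeled $0$.* In each, partition $A^*\cap X(u)$ into maximal nodes of $T_u$. These nodes are free and eligible. Their strict ancestors lie in $\partial A^*$ or above $u$, and hence in $V$. By Lemma 4.2 they contribute at most $\sigma(A^*)+|V|+1$.

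Replacing $\mathbb 1_{A^*}$ by $z$ adds at most $\mu(E\setminus M)$. Together with (5), (7) and (8), the expected total is at most
$$k+2k+4G(K)+6k+3(|K|+4k+1).$$
Since $k\ge1$, the lemma follows. ∎

For the analysis, let the loop perform all $n$ test rounds. This produces $\emptyset=K_1\subseteq\dots\subseteq K_{n+1}$, independently of $\tau$. The algorithm labels the data using $K_\tau$.

**Lemma 4.4.** *We have $\mathbb E|K_\tau|\le4k$ and $\mathbb E\,G(K_\tau)\le4k$.*

*Proof.* In a given round, a piece $i\le n$ that is not flat adds $d_i$ nodes with probability $\pi_i/n$. If $v_i\in\partial A^*$, all these nodes lie in $\partial A^*$. Otherwise (6) applies.

So each round adds, in expectation, at most $2\mu(E)/n\le2k/n$ nodes outside $\partial A^*$. Hence $\mathbb E|K_{n+1}|\le4k$, which proves the first claim. For the second, the conditional expected growth in round $t$ is exactly $G(K_t)/n$, so
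$$\mathbb E\,G(K_\tau)=\frac1n\sum_{t=1}^n\mathbb E\,G(K_t)=\mathbb E|K_{n+1}|\le4k.\qquad∎$$

We can now assemble the theorem.

*Proof of Theorem 4.1.* Consider one run, with final scale $\gamma$. Since $\mu(\hat z\ne z)=k\,\epsilon_{\rm T}(\hat y)/\gamma$, Lemmas 4.3 and 4.4 give
$$\mathbb E[\epsilon_{\rm T}(\hat y)/\gamma]\le24+12+16=52.$$
Apply Markov's inequality twice. With probability at least $3/4$, both $\epsilon_{\rm T}(\hat y)\le416\gamma$ and $|K_\tau|\le32k$.

On this event, either $\gamma=\nu$ or line 2(a) rejected the scale $\gamma/2$. In the latter case, Lemma 4.1 gives a $(32k,4\eta,\gamma/2)$-star that survives $n$ deletions. So the error is at most
$$r=832\max\{\nu,\Delta_n(32k,4\eta)\}.$$

We finish with the standard median selection [18]. By Hoeffding's inequality, more than half of the runs have error at most $r$, except with probability $e^{-\ell/8}\le\delta$. Measure distance by the target mass of disagreement. Select the output that is the center of the smallest ball containing more than half of the outputs. That ball has radius at most $2r$ and contains an output of error at most $r$. The selected output therefore has error at most $3r$. ∎

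**4.2 Discussion of Theorem 4.1:** The following estimates connect the new bound with (1).

**Proposition 4.1.** *Let $k\ge1$.*

*(a) For all $n\ge0$,*
$$\Delta_n(k,\eta)\le2\eta+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mu_{\rm S},\mu_{\rm T}),$$
*where $\mathcal H$ consists of the labeled prunings of size at most $3k+1$.*

*(b) Suppose that some set $Z$ of target mass $\beta$ and some $\rho\ge0$ satisfy $\mu_{\rm T}(X(v)\setminus Z)\le\rho\,(\mu_{\rm S}(v)+\eta/k)$ at every node $v$. Then for $n\ge8k$,*
$$\Delta_n(k,\eta)\le\max\Big\{4\rho\eta,\ \frac{4\beta k}{n\log_2(n/(4k))}\Big\}.$$

*Proof.* Fix a $(k,\eta,\gamma)$-star that survives $n$ deletions.

(a) Take a minimal family of arms with total weight at least $1$. Its weight is at most $2$. Its union $A$ therefore has $|\partial A|\le3k$, $\mu_{\rm S}(A)\le2\eta$ and $\mu_{\rm T}(A)\ge\gamma$. The set $A$ is the disagreement region of a member of $\mathcal H$ and a constant labeling. So $\mu_{\rm T}(A)-\mu_{\rm S}(A)\le\frac12d_{\mathcal H\Delta\mathcal H}$, by the definition of that divergence.

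(b) Put $j=\lfloor\log_2(n/(4k))\rfloor$. There are more than $n$ nonempty arms. By disjointness, at most $(k+1)2^j\le n/2$ of them contain a cluster lying between $0$ and $j$ levels below the frontier.

Let $A$ be any other nonempty arm, with weight $w$. Each maximal cluster in $A$ has at least $j+1$ ancestors in $\partial A\setminus K$, including its parent. Different maximal clusters have different parents. Thus $kw\ge j+1$, and $A$ is a union of at most $kw$ clusters. It follows that $\mu_{\rm T}(A\setminus Z)\le2\rho\eta w$.

If $\gamma>4\rho\eta$, then $\mu_{\rm T}(A\cap Z)\ge\gamma w/2\ge\gamma(j+1)/(2k)$. Summing over these arms gives $\beta\ge n\gamma(j+1)/(4k)$. ∎

**Comparison with HATL.** Part (b) always applies with $Z=\mathcal X_{\rm T}$ and $\rho=0$. Under the hypothesis of (1), take $\eta=\eta_0/(1-\alpha)$ and $\nu=\eta_0/\alpha$, capped at $1$. At constant confidence, Theorem 4.1 gives error $O(\eta_0/\alpha)$ from $O(k/(\eta_0\log(2/\eta_0)))$ queries, whatever the depth and the divergence.

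The gain can be much larger when the source is useful. Suppose that $\nu=\eta$ and that (b) holds with constant $\rho$. Then $O(k+\beta k/\eta)$ queries give error $O(\eta)$, and the algorithm need not know $Z$. If $Z$ is a cluster with no source points, the divergence $d_{\mathcal H\Delta\mathcal H}(\mu_{\rm S},\mu_{\rm T})$ is at least $2\beta$ at every budget.

**Unknown parameters.** Unlike HATL, Algorithm 1 takes $k,\eta,\nu$ as inputs. They can be removed at a polylogarithmic cost. Run the procedure for all triples of powers of two with $1\le k\le2N$, $\eta,\nu\in[1/N,1]$ and $\mathcal H(k,\eta)\ne\emptyset$. This gives $J=O(\log^3N)$ outputs, among which we hold a standard tournament.

For each pair of distinct outputs, query $O(\log(J/\delta))$ uniform target points where they disagree. One *beats* the other if it is right on at least half of these points. Return an output that minimizes the largest distance to an output that beats it, counting this distance as zero if there is none.

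Let the best output have error $e$. By Hoeffding's inequality, with probability $1-\delta$ it beats, and is not beaten by, every output farther than $3e$ from it. The returned output is then within $3e$ of the best, so its error is at most $4e$. This is $O(\max\{\nu,\Delta_n(64k,8\eta)\})$ for the best valid triple with $\eta,\nu\ge1/N$.

## 5 Tightness of Theorem 4.1

Fix the tree, the two samples and the source labels. Let $R_B(k,\eta)$ be the infimum of those $r$ for which some randomized adaptive algorithm with $B$ queries has the following guarantee: whenever the target labels agree exactly with a member of $\mathcal H(k,\eta)$, its target error is at most $r$ with probability at least $39/40$. This benchmark may be designed for the instance, has unlimited computation, and faces no target noise.

**THEOREM 5.1.** *On every instance with $\mathcal H(k_1,\eta_1)\ne\emptyset$, for all $k,\eta>0$ and all integers $B\ge0$,*
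$$R_B(k_1+6k,\ \eta_1+5\eta)\ge\tfrac1{16}\Delta_{2B}(k,\eta).$$

*Proof.* Take $g\in\mathcal H(k_1,\eta_1)$ and a $(k,\eta,\gamma)$-star that survives $2B$ deletions. Discard arms of weight zero. We have
$$\sum_i\min\{w_i,\,1/(2B+1)\}\ge1.$$
This is clear if at least $2B+1$ weights reach $1/(2B+1)$. Otherwise, delete those arms and use survival.

Choose $0\le a_i\le\min\{w_i,1/(2B+1)\}$ with $\sum_ia_i=1$. Flip $g$ on each arm $A_i$ independently with probability $p_i=a_i/(2w_i)\le1/2$. Let the resulting labeling $h$ supply the target labels.

**The labeling is usually admissible.** Let $W$ be the total weight of the flipped arms. Then $h\in\mathcal H(k_1+k+kW,\ \eta_1+\eta W)$. Since $w_i\le1$ and $\sum_ip_iw_i=1/2$,
$$\Pr(W>5)\le e^{-5}\,\mathbb Ee^W\le e^{-5+(e-1)/2}<1/50.$$

**The algorithm often errs.** Condition on its random seed and its transcript. At most $B$ arms contain a queried point, and the flips of the other arms keep their independent prior laws. For each such arm, one of the two outcomes makes the output wrong on at least half of its target points. That outcome has probability at least $p_i$.

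The error therefore stochastically dominates $\gamma Y/2$, where $Y=\sum_iw_i\xi_i$ is summed over unqueried arms and the $\xi_i$ are independent Bernoulli$(p_i)$ variables. We have
$$\mathbb EY\ge\tfrac12\Big(1-\frac B{2B+1}\Big)\ge\tfrac14,\qquad\operatorname{Var}Y\le\mathbb EY.$$
The Paley–Zygmund inequality gives
$$\Pr(Y\ge1/8)\ge\frac14\cdot\frac{\mathbb EY}{1+\mathbb EY}\ge\frac1{20}.$$

So with probability at least $1/20-1/50>1/40$, we have $W\le5$ and error at least $\gamma/16$. Some fixed admissible $h$ therefore forces this error with probability above $1/40$. Take the supremum over $\gamma$. ∎

Combining the two theorems gives the competitive guarantee.

**Corollary 5.1.** *There is a universal constant $C$ with the following property. Under the hypothesis of Theorem 4.1, for every $B\ge1$, the procedure with a suitable $n=O(B)$ uses at most $CB\log(2/\delta)$ queries and, with probability at least $1-\delta$, has*
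$$\epsilon_{\rm T}(\hat y)\le C\max\{\nu,\ R_B(193k,21\eta)\}.$$
*If $T$ has depth at most $k/48$ and $\mathcal H(k/2,\eta/2)\ne\emptyset$, the same holds with $R_B(k,\eta)$ on the right.*

*Proof.* For the first claim, take $n=2B$. Theorem 5.1 gives $\Delta_{2B}(32k,4\eta)\le16R_B(193k,21\eta)$.

For the second, take $m=384$ and $n=2(2m+1)B$. Lemma 7.1 in the Appendix, monotonicity in $\eta$ and Theorem 5.1 give
$$\Delta_n(32k,4\eta)\le36m^3\Delta_{2B}(k/12,\eta/10)\le576m^3R_B(k,\eta).\qquad∎$$

The term $\nu$ is also necessary on large pools. Randomizing the labels of $\lfloor\nu N_{\rm T}\rfloor$ fixed target points forces expected error at least $(\lfloor\nu N_{\rm T}\rfloor-B)/(2N_{\rm T})$.

## 6 Discussion and Conclusion

The budgeted divergence determines, up to the constants above, what source labels and target queries can jointly achieve on a given cluster tree. One efficient algorithm attains it on every instance. Adversarial target noise of mass $\nu$ adds only $O(\nu)$ to the error bound.

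Some limits should be stated. The constants are large, and we report no experiments. The output is a labeling that need not come from a small pruning. Optimality is proved at constant confidence, and in general the benchmark class is larger by constant factors in $k$ and $\eta$. As in (1), the error of the comparison pruning is multiplied by a constant. We leave open the instance-by-instance cost of an excess error much smaller than $\nu$.

## 7 Appendix

**7.1 Rescaling on shallow trees:** When the tree is shallow, constant factors in $k$ and $\eta$ can be traded for constant factors in the budget and the error.

**Lemma 7.1.** *If $T$ has depth at most $k/4$, then for every integer $m\ge1$,*
$$\Delta_{(2m+1)n}(mk,m\eta)\le36m^3\,\Delta_n(k,\eta).$$

*Proof.* Put $J=2m+1$, and order the leaves so that every cluster is an interval. For an interval $I$, each node of $\partial I$ is a strict ancestor of an endpoint of $I$. Thus $|\partial I|\le k/2$. Also
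$$\partial(A\cap I)\subseteq\partial I\cup\{v\in\partial A:X(v)\subseteq I\}.\tag{9}$$

We use the following partition twice. Given a set $V$ of at most $mk$ internal nodes, identify each with the gap between the leaves of its two children. Divide $\mathcal X$ at every $(\lfloor k/2\rfloor+1)$-st such gap. This yields at most $J$ intervals, each containing at most $k/2$ clusters of $V$.

Take an $(mk,m\eta,\gamma)$-star with skeleton $K$ that survives $Jn$ deletions. Partition using $V=K$. For each resulting interval $I$, the set
$$K_I=\partial I\cup\{v\in K:X(v)\subseteq I\}$$
is a skeleton of size at most $k$.

Assign each arm $A$, of weight $w$, to the interval $I$ that holds most of its target mass, and put $A'=A\cap I$. By (9), $|\partial A'\setminus K_I|\le mkw$. Also $\mu_{\rm S}(A')\le m\eta w$.

If $mw>1$, shrink $A'$ further. Partition using $V=\partial A'\setminus K_I$, and remove every $(\lfloor\eta|\mathcal X_{\rm S}|\rfloor+1)$-st source point of $A'$. At most $m$ points are removed, so at most $3m+1$ intervals remain, and they cover the target points. Replace $A'$ by its intersection of largest target mass with one of them. Its source mass is now at most $\eta$, and (9) gives $|\partial A'\setminus K_I|\le k$.

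In both cases,
$$|\partial A'\setminus K_I|\le k\min\{1,mw\},\qquad\mu_{\rm S}(A')\le\eta\min\{1,mw\},\qquad\mu_{\rm T}(A')\ge\frac{\gamma w}{J(3m+1)}.$$
At scale $\gamma'=\gamma/(J^2(3m+1))$, the weight of $A'$ is $w'\ge\min\{1,Jw\}$. So the arms assigned to each $I$ form a $(k,\eta,\gamma')$-star with skeleton $K_I$.

Suppose that none of these stars survives $n$ deletions. Delete at most $n$ arms from each so that its remaining new weights sum to less than $1$. The corresponding original weights then sum to less than $1/J$ in each star, and to less than $1$ overall. This contradicts survival of $Jn$ deletions. Hence $\Delta_n(k,\eta)\ge\gamma'\ge\gamma/(36m^3)$. ∎
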